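# A Short Convergence Proof for the Royset–Polak Sample Average Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset and Polak stated that the accumulation points of every bounded run of their adaptive sampling algorithm are stationary. We prove this with one telescoping sum, under their hypotheses, on every sample path whose sampling error is of smaller order than the threshold in their precision test. Their proof uses the same error condition. We show by elementary means that it holds with probability one when the gradients of the integrands have an integrable local bound. The published statement omits any such condition, and we give an example in which its conclusion fails.

**Key Words.** Sample average approximations, failure probabilities, precision adjustment, stationary points.

## 1. Introduction

The design of a structure under random loads requires a balance between cost and the risk of failure. A standard model is

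$$
(\mathrm P)\qquad \min_{x\in X}\Big\{c_0(x)+\sum_{k\in K}c_k(x)p_k(x)\ \Big|\ p_k(x)\le \hat p_k,\ k\in K\Big\}.
$$

Here, $K$ is finite, the costs $c_k:\mathbb R^n\to\mathbb R$ are $C^1$, and $X\subset\mathbb R^n$ is given by finitely many $C^1$ inequalities. The failure probability $p_k(x)$ is the probability that $g_k(x,U)\le0$, where $U$ is a standard normal vector in $\mathbb R^m$.

Royset and Polak (Ref. 1) replace $p_k$ by a sample average and enlarge the sample whenever a step makes too little progress. Their method belongs to Polak's theory of consistent approximations (Refs. 2–3). Related algorithms were developed later for system failure probabilities (Ref. 4) and for other stochastic programs (Ref. 5).

The main result of Ref. 1 is Theorem 4.5, which asserts that the accumulation points of a bounded run are stationary. Its proof has three parts. First, a uniform error rate is taken from empirical process theory (Ref. 6). Second, an argument by contradiction shows that the sample size diverges. Third, a separate monotonicity argument gives convergence of the cost or of the constraint violation, from which stationarity follows.

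In this paper, we replace the last two parts by one summation. The sample sizes are nondecreasing, so they have a limit, finite or infinite. We measure every step in the problem belonging to that limit, without first deciding which case occurs. The accepted decreases are then summable, which gives both divergence of the sample size and stationarity. For the first part, Hoeffding's inequality and the ordinary strong law suffice. We also verify the descent hypothesis for the Polak–He map by continuity, without the error rates for gradients and optimality functions used in Ref. 1.

The published statement needs a correction. Its error rate (Theorem 4.1 of Ref. 1) is deduced from Theorem 37 in Chapter II of Ref. 6, but the covering number hypothesis of that theorem is not checked. Section 4 shows that both the rate and the convergence theorem are false under the printed assumptions alone. We prove the convergence theorem whenever that rate holds, and hence in every case covered by the original argument. We establish the rate under the usual condition for differentiation under the integral sign. This condition is weaker than Assumption A4, which Ref. 1 imposes for its concrete algorithm.

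The comparison of the sampling error with the threshold, and the distinction between feasible and infeasible iterates, come from Ref. 1. Summing decreases is a classical device for descent methods, and the use of a finite net is standard for sample averages (Ref. 7). Sharper error rates, based on laws of the iterated logarithm, appear in Refs. 8–9, but are not needed here.

## 2. Representation of the Failure Probability

We keep the labels A2 and A5 for the two hypotheses of Theorem 4.5 in Ref. 1. Write $u=(u^1,\bar u)\in\mathbb R\times\mathbb R^{m-1}$. Let $\Phi$ be the standard normal distribution function on $\mathbb R$, and let $\varphi$ be the standard normal density on $\mathbb R^{m-1}$.

**Assumption A2.** Each $g_k$ is $C^1$. For every $(x,\bar u)$, the equation $g_k(x,(u^1,\bar u))=0$ has a unique solution $u^1=h_k(x,\bar u)$, and $\partial g_k/\partial u^1\ne0$ there.

By the implicit function theorem, $h_k$ is $C^1$. The derivative $\partial g_k/\partial u^1$ at the root therefore has constant sign, which we make positive by reflecting $u^1$ if necessary. Failure then means $u^1\le h_k(x,\bar u)$, so

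$$
p_k(x)=\int\Phi(h_k(x,\bar u))\,\varphi(\bar u)\,d\bar u. \tag{1}
$$

In Ref. 1, formula (1) is differentiated under the integral sign. The following condition justifies that step and makes $p_k$ continuously differentiable.

**Assumption D.** For every closed ball $S\subset\mathbb R^n$,

$$
\int\max_{x\in S}\big\|\nabla_x[\Phi(h_k(x,\bar u))]\big\|\,\varphi(\bar u)\,d\bar u<\infty,\qquad k\in K. \tag{2}
$$

Assumption A4 of Ref. 1 bounds $\|\nabla_xg_k\|$ from above and $|\partial g_k/\partial u^1|$ away from zero at the root, uniformly on $S\times\mathbb R^{m-1}$. It therefore bounds $\nabla_xh_k$ on that set and implies Assumption D.

## 3. Algorithm

### 3.1. Sampling Error

Let $\bar U_1,\bar U_2,\ldots$ be independent standard normal vectors in $\mathbb R^{m-1}$. Choose either $\mu=0$, $\sigma=1$ (Monte Carlo) or $\mu\in\mathbb R^{m-1}$, $\sigma>1$ (importance sampling). Define

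$$
Y_k(x,\bar u)=\Phi(h_k(x,\sigma\bar u+\mu))\,\frac{\sigma^{m-1}\varphi(\sigma\bar u+\mu)}{\varphi(\bar u)},\qquad
p_{k,N}(x)=\frac1N\sum_{j=1}^NY_k(x,\bar U_j).
$$

A change of variables gives $E\,Y_k(x,\bar U_1)=p_k(x)$. Since $\|\bar u\|^2-\|\sigma\bar u+\mu\|^2$ is bounded above, $0\le Y_k\le B$ for some constant $B$. Put

$$
e_N(S)=\max_{k\in K}\,\sup_{x\in S}|p_{k,N}(x)-p_k(x)|.
$$

We write w.p.1 for "with probability one". Hoeffding's inequality (Ref. 10) states that the average of $N$ independent random variables in $[0,B]$ differs from its mean by $t$ or more with probability at most $2\exp(-2Nt^2/B^2)$.

**Theorem 3.1.** Let Assumption A2 hold, and let $S$ be a closed ball satisfying (2). Then $e_N(S)=O(\sqrt{\log N/N})$ w.p.1.

**Proof.** Fix $k$. Choose a set $Z_N\subset S$ of $O(N^n)$ points such that every point of $S$ is within $1/N$ of $Z_N$. Let $t_N=B\sqrt{(n+1)\log N/N}$. By Hoeffding's inequality,

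$$
\Pr\Big[\max_{z\in Z_N}|p_{k,N}(z)-p_k(z)|\ge t_N\Big]\le2|Z_N|\,N^{-2n-2}.
$$

These bounds are summable. By the Borel–Cantelli lemma, w.p.1 the maximum is below $t_N$ for all large $N$.

Let $L(\bar u)=\max_{x\in S}\|\nabla_xY_k(x,\bar u)\|$. Then $E\,L(\bar U_1)$ is the finite integral in (2). On $S$, the function $p_{k,N}-p_k$ has the Lipschitz constant $N^{-1}\sum_{j\le N}L(\bar U_j)+E\,L(\bar U_1)$, which is bounded in $N$ w.p.1 by the strong law. Hence, $|p_{k,N}-p_k|\le t_N+O(1/N)$ throughout $S$. □

### 3.2. Convergence

Write P as $\min\{f_0(x)\mid f_l(x)\le0,\ l=1,\ldots,r\}$, where the constraints are the functions $p_k-\hat p_k$ and those defining $X$. Replacing each $p_k$ by $p_{k,N}$ gives functions $f_{l,N}$ and a problem $\mathrm P_N$. We allow $N=\infty$ by setting $f_{l,\infty}=f_l$. For parameters $\gamma,\delta>0$, and with $a_+=\max\{a,0\}$, define

$$
\psi_N(x)=\max_{1\le l\le r}f_{l,N}(x),
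$$

$$
F_N(x,x')=\max\big\{f_{0,N}(x')-f_{0,N}(x)-\gamma\psi_N(x)_+,\ \ \psi_N(x')-\psi_N(x)_+\big\}. \tag{3}
$$

Set $a_{0,N}(x)=\gamma\psi_N(x)_+$ and $a_{l,N}(x)=\psi_N(x)_+-f_{l,N}(x)$ for $l\ge1$. With $\Sigma$ the unit simplex in $\mathbb R^{r+1}$, the optimality function is

$$
\theta_N(x)=-\min_{\nu\in\Sigma}\Big\{\sum_{l=0}^r\nu^la_{l,N}(x)+\frac1{2\delta}\Big\|\sum_{l=0}^r\nu^l\nabla f_{l,N}(x)\Big\|^2\Big\}\le0. \tag{4}
$$

Write $\theta=\theta_\infty$. Whenever $\theta$ is used, the $p_k$ are understood to be $C^1$, as in Ref. 1. A point is *stationary* for P if $\theta(x)=0$. At a feasible point, this is the Fritz John condition.

The algorithm uses maps $A_N:\mathbb R^n\to\mathbb R^n$, which may depend on the sample.

**Assumption A5.** If $\theta(x)<0$, there are $\rho_x,\delta_x>0$ and $N_x\in\mathbb N$ such that $F_N(x',A_N(x'))\le-\delta_x$ whenever $\|x'-x\|\le\rho_x$ and $N\ge N_x$.

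**Algorithm 3.1** (Ref. 1).

*Data.* A point $x_1\in\mathbb R^n$, an integer $N_0\ge2$, an infinite set $\mathcal N\subset\mathbb N$, and thresholds $\tau_N=\eta(\log N)^{\kappa+1/2}/\sqrt N$, where $\eta,\kappa>0$.

*Iteration $i=1,2,\ldots$* Find the least $N_i\in\mathcal N$ with $N_i\ge N_{i-1}$ for which $x_{i+1}=A_{N_i}(x_i)$ satisfies

$$
d_i:=-F_{N_i}(x_i,x_{i+1})\ge\tau_{N_i}. \tag{5}
$$

The sample size 1 must be excluded, since $\tau_1=0$ would allow steps without progress forever. If no $N_i$ passes the test, then $x_i$ is already stationary, by Assumption A5 and $\tau_N\to0$. The main theorem concerns infinite runs.

**Theorem 3.2.** Let Assumptions A2 and A5 hold. Suppose that Algorithm 3.1 constructs an infinite sequence $\{x_i\}$ in a closed ball $S$, and that

$$
e_N(S)=o(\tau_N),\qquad N\to\infty. \tag{6}
$$

Then $\sum_id_i<\infty$, $N_i\to\infty$, and every accumulation point of $\{x_i\}$ is stationary for P. Under Assumption D, condition (6) holds w.p.1 for all closed balls simultaneously, so w.p.1 these conclusions apply to every bounded run.

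**Proof.** Let $M=\lim_iN_i\in\mathbb N\cup\{\infty\}$. Then

$$
F_M(x_i,x_{i+1})-F_{N_i}(x_i,x_{i+1})=o(d_i). \tag{7}
$$

Indeed, if $M$ is finite, the left side is eventually zero. If $M=\infty$, it is $O(e_{N_i}(S))$ by (3) and the boundedness of the $c_k$ on $S$, so (5) and (6) apply.

Thus, after discarding finitely many indices, $F_M(x_i,x_{i+1})\le-d_i/2$. This means that

$$
\psi_M(x_{i+1})\le\psi_M(x_i)_+-d_i/2,\qquad
f_{0,M}(x_{i+1})\le f_{0,M}(x_i)+\gamma\psi_M(x_i)_+-d_i/2.
$$

If $\psi_M(x_i)>0$ for all $i$, then $\psi_M$ falls by at least $d_i/2$ at every step. Otherwise, the first inequality keeps $\psi_M(x_i)\le0$ from some index on, and thereafter $f_{0,M}$ falls by at least $d_i/2$ at every step. Both functions are bounded on $S$, so $\sum_id_i<\infty$.

In particular, $0<\tau_{N_i}\le d_i\to0$, which forces $N_i\to\infty$. An accumulation point $\hat x$ with $\theta(\hat x)<0$ would give $d_i\ge\delta_{\hat x}$ infinitely often, by Assumption A5. Hence, there is no such point.

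The last assertion follows from Theorem 3.1, applied to the balls of integer radius about the origin. □

The proof in Ref. 1 uses the bound $e_N(S)=O((\log N)^{\kappa'+1/2}/\sqrt N)$ with $\kappa'<\kappa$; see (29f)–(30c) there. That bound implies (6).

The next two results supplement Theorem 3.2 and play no part in its proof. The first concerns the Polak–He map (Ref. 3, Section 2.6). Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. For a minimizer $\hat\nu$ in (4), let

$$
s_N(x)=-\frac1\delta\sum_{l=0}^r\hat\nu^l\nabla f_{l,N}(x),\qquad A_N(x)=x+\lambda_N(x)s_N(x), \tag{8}
$$

where $\lambda_N(x)$ is the largest $\lambda\in\{\beta^j\mid j\in\mathbb N\}$ such that

$$
F_N(x,x+\lambda s_N(x))\le\alpha\lambda\theta_N(x). \tag{9}
$$

**Proposition 3.1.** Under Assumptions A2 and D, the map (8) is well defined and satisfies Assumption A5 w.p.1.

**Proof.** See the Appendix. □

The second result gives a conclusion that needs neither (6) nor Assumption D.

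**Proposition 3.2.** Let Assumptions A2 and A5 hold. Then, w.p.1, every bounded infinite run of Algorithm 3.1 satisfies $N_i\to\infty$ and has at least one stationary accumulation point.

**Proof.** See the Appendix. □

## 4. Counterexample

Condition (6) cannot be deleted from Theorem 3.2. Take $n=m=2$, $x=(y,t)$, Monte Carlo sampling, and a single limit-state function $g(x,u)=u^1-h(t,u^2)$. Consider

$$
\min\{y^2+p(x)\mid p(x)\le3/4,\ -t^2\le0\}. \tag{10}
$$

Assumption A2 holds for every smooth $h$. If $h$ is odd in its second argument, then $p\equiv1/2$, and (4) shows that $(y,t)$ is stationary exactly when $yt=0$.

**Proposition 4.1.** For any $\eta,\kappa,\gamma,\delta>0$, there are a $C^\infty$ function $h$, odd in its second argument, data $x_1,N_0,\mathcal N$, and maps $A_N$ depending only on the first $N$ samples, such that the following hold for problem (10):

(i) Assumption A5 is satisfied w.p.1.

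(ii) With probability at least $1/2$, Algorithm 3.1 constructs a bounded sequence that visits the nonstationary point $(1,1)$ infinitely often.

**Proof.** See the Appendix. □

In the example, the sampling error decays so slowly that it conceals a divergent series of small increases in the true cost. We place many random functions on disjoint intervals accumulating at zero, so that one of them fits the sample unusually well. A device of this kind is used for subdifferentials in Ref. 11. In view of Theorem 3.2, the example refutes Theorem 4.1 of Ref. 1 as well as the printed form of Theorem 4.5.

## 5. Conclusions

When the sampling error is negligible relative to the threshold, the decreases accepted along a bounded run of the Royset–Polak algorithm are summable. Under Assumption A5, this one fact gives the convergence theorem. Assumptions A2 and D ensure w.p.1 both the error condition and, for the Polak–He map, Assumption A5. Under Assumptions A2 and A5 alone, a bounded run still has a stationary accumulation point w.p.1, but it may also have nonstationary ones.

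## 6. Appendix: Proofs

The first two proofs use the classical uniform strong law (Ref. 12, Theorem 2). Let $S$ be compact, and let $G(x,\bar u)$ be continuous in $x$ and measurable in $\bar u$, with $E\sup_{x\in S}|G(x,\bar U_1)|<\infty$. Then, w.p.1, $N^{-1}\sum_{j\le N}G(x,\bar U_j)\to E\,G(x,\bar U_1)$ uniformly on $S$.

**Proof of Proposition 3.1.** We use the usual continuity argument for Armijo steps. Fix $x$ and $N\le\infty$, and omit them from the notation where possible. By strict convexity of the squared norm, all minimizers in (4) give the same $s$. Also, $\min_la_l=0$. If the value of (4) is zero, then $s=0$ and (9) holds.

Suppose that the value $\theta_N$ is negative. At $\hat\nu$, the partial derivatives of the function minimized in (4) are $a_l-\langle\nabla f_l,s\rangle$. By optimality, each is at least their $\hat\nu$-weighted average, which equals $-\theta_N+\delta\|s\|^2/2$. Thus,

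$$
\langle\nabla f_l,s\rangle-a_l\le\theta_N-\delta\|s\|^2/2,\qquad l=0,\ldots,r.
$$

Choosing $l$ with $a_l=0$ shows that $s\ne0$. Since $a_l\ge\lambda a_l$ for $\lambda\le1$, all sufficiently small $\lambda>0$ satisfy

$$
\begin{aligned}
F_N(x,x+\lambda s)&=\max_l\{\lambda\langle\nabla f_l,s\rangle-a_l\}+o(\lambda)\\
&\le\lambda(\theta_N-\delta\|s\|^2/2)+o(\lambda)<\alpha\lambda\theta_N.
\end{aligned} \tag{11}
$$

Hence, the map is well defined.

By the uniform strong law, w.p.1 the functions $f_{l,N}$ and their gradients converge uniformly on every ball to $f_l$ and $\nabla f_l$. Let $x'\to x$ and $N\to\infty$. The coefficients in (4) converge and $\Sigma$ is compact. Therefore, $\theta_N(x')\to\theta(x)$, and every cluster point of minimizers is a minimizer of the limit problem. By uniqueness of the direction, $s_N(x')\to s_\infty(x)$.

Now let $\theta(x)<0$, and fix $\lambda=\beta^j$ satisfying (11) at $x$ with $N=\infty$. That inequality is strict. Hence, for all $x'$ near $x$ and all large $N$, the same $\lambda$ satisfies (9) at $x'$, and $\theta_N(x')\le\theta(x)/2$. It follows that $\lambda_N(x')\ge\lambda$ and

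$$
F_N(x',A_N(x'))\le\alpha\lambda\theta(x)/2<0.\qquad\square
$$

**Proof of Proposition 3.2.** Since $Y_k$ is bounded, the uniform strong law gives $e_N(S)\to0$ for all closed balls, w.p.1. If $\inf_id_i>0$, this is enough for (7), and the argument following (7) gives $\sum_id_i<\infty$, a contradiction. Hence, $d_i\to0$ along a subsequence. By (5) and monotonicity, $N_i\to\infty$. By Assumption A5, every accumulation point of the corresponding subsequence of iterates is stationary. □

**Proof of Proposition 4.1.** *The function $h$.* For $q\ge1$, let $\epsilon_q=1/(14q)$, and define $R_q$ by $\Pr[|\bar U_1|>R_q]=13\epsilon_q$. Then $R_q\to\infty$. Let $b=\Phi^{-1}(3/4)$, and let $\mathcal W_q$ be the set of odd $C^\infty$ functions $w:\mathbb R\to[-b,b]$ that vanish on $[-R_q,R_q]$. For each such $w$,

$$
\Delta_N(w)=\frac1N\sum_{j=1}^N\Phi(w(\bar U_j))-\frac12
$$

has mean zero. Starting from $M_0=1$ and $W_0=\emptyset$, we choose integers $M_q>M_{q-1}$ and finite sets $W_q\subset\mathcal W_q$ such that $\tau_{M_q}\le\epsilon_q^2$ and, with probability greater than $1-3^{-q}$,

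$$
|\Delta_{M_q}(w)|<\epsilon_q\ \text{ for all }w\in W_{q-1},\qquad
\min_{w\in W_q}\Delta_{M_q}(w)<-3\epsilon_q. \tag{12}
$$

To do so, take $M_q$ large. By the law of large numbers, with probability greater than $1-3^{-q}$, the first condition holds and more than $12\epsilon_qM_q$ of the first $M_q$ samples lie outside $[-R_q,R_q]$. Their absolute values are distinct w.p.1, so some $w\in\mathcal W_q$ equals $-b$ at all of them. This $w$ satisfies $\Delta_{M_q}(w)<-3\epsilon_q$.

For each fixed $w$, the last inequality defines an open subset of the sample space $\mathbb R^{M_q}$. Countably many of these sets have the same union as all of them. Hence, a finite nonrandom family $W_q$ keeps the probability above $1-3^{-q}$. This completes the induction. With probability at least $1-\sum_q3^{-q}=1/2$, (12) holds for all $q$.

For $w\in W_q$, choose $C^\infty$ functions $\chi_{q,w}:\mathbb R\to[0,1]$ with pairwise disjoint supports in $(1/(q+1),1/q)$, each equal to 1 at some point $t_{q,w}$. Define

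$$
h(t,v)=\sum_{q\ge1}\sum_{w\in W_q}\chi_{q,w}(t)\,w(v).
$$

Since $R_q\to\infty$, only finitely many terms are nonzero when $v$ ranges over a bounded set. Thus, $h$ is $C^\infty$. It is odd in $v$, and

$$
1/4\le p_N\le3/4,\qquad p_N(y,1)=1/2,\qquad p_N(y,t_{q,w})=1/2+\Delta_N(w).
$$

In particular, $\psi_N\le0$ everywhere.

*The maps.* Let $t_q=t_{q,w}$, where $w$ minimizes $\Delta_{M_q}$ over $W_q$, with ties broken in a fixed order. For $M_q\le N<M_{q+1}$, define

$$
A_N(y,t)=\begin{cases}
(0,0),&t\in\{0,t_q\},&\text{(a)}\\
(0,t_q),&(y,t)=(0,1),&\text{(b)}\\
(\sqrt{y^2+\epsilon_q},\,t_q),&q>1,\ t=t_{q-1},\ |y|<2,&\text{(c)}\\
(1,1),&q>1,\ t=t_{q-1},\ |y|\ge2,&\text{(d)}\\
(0,1),&\text{otherwise.}&\text{(e)}
\end{cases}
$$

For fixed $N$, iteration of this map reaches the stationary point $(0,0)$ of $\mathrm P_N$ in at most four steps.

*Assertion (i).* Every nonstationary point is interior to a closed ball $S$, with rational center and radius, that misses both axes. Only finitely many $\chi_{q,w}$ are nonzero on $S$, so (2) holds there. By Theorem 3.1, w.p.1 $p_N\to1/2$ uniformly on each such ball. Since $t_q\to0$, only case (e) applies on $S$ when $N$ is large. Then

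$$
F_N(x,A_N(x))=\max\{1/2-p_N(x)-y^2,\,-1/4\}\to\max\{-y^2,\,-1/4\}
$$

uniformly on $S$. The limit is negative and bounded away from zero, which gives Assumption A5.

*Assertion (ii).* Take $\mathcal N=\{M_q\mid q\ge1\}$, $N_0=M_1$, and $x_1=(0,1)$. Suppose that (12) holds for all $q$, and let $N=M_q$. A step of type (a) fails (5), because $\psi_N(0,0)=0$. The other relevant steps change $f_{0,N}$ as follows:

- type (b), by less than $-3\epsilon_q$;
- type (c), by less than $\epsilon_q-3\epsilon_q+\epsilon_q=-\epsilon_q$;
- type (d), by less than $-2$;
- type (e), starting at $(1,1)$, by $-1$.

Each of these four steps ends at a point with $p_N\le1/2$ and $t\ge\epsilon_q$. Hence, $F_N\le-\epsilon_q^2\le-\tau_N$, and the step passes (5).

The run therefore moves first to $(0,t_1)$. At each point $(y,t_{q-1})$, the test fails for $M_{q-1}$ and passes for $M_q$. While $y<2$, the accepted step increases $y^2$ by $\epsilon_q$. Since $\sum_q\epsilon_q=\infty$, eventually $y\ge2$. The run then visits $(1,1)$, $(0,1)$, and $(0,t_q)$, and the ascent begins again. It stays in $[0,3]\times[0,1]$ and visits $(1,1)$ infinitely often. □
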